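# Event Studies without Controls: Identification from Heterogeneous Persistence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the average effect of an event can be separated from unrestricted time effects when every unit is treated on the same date. We work in the short-panel model of Botosaru and Liu (2025), where unit-level treatment effects follow an autoregression, and let the autoregressive coefficients differ across units in an unobserved way. The identified set for the average effect path is an affine space whose dimension equals the number of characteristic roots that all units share. In the AR(1) case, average effects are therefore identified if and only if persistence is heterogeneous. For this case, with Gaussian shocks, we construct a root-$N$ estimator that uses only cross-sectionally demeaned data. If $\tau$ measures the dispersion of persistence, the minimax mean squared error is of order $\min\{1,(N\tau^4)^{-1}\}$, and the estimator attains it without knowledge of $\tau$.

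## 1 Introduction

Many events of economic interest, such as national reforms and recessions, reach all units at once. Let $D_{it}^j=\mathbf 1\{t=t_0+j\}$, where $t_0$ is the date of the event. In the two-way fixed effects regression
$$
Y_{it}=\alpha_i+\gamma_t+\sum_{j=0}^J D_{it}^j\delta_j+U_{it},
$$
the event-time indicators coincide with time dummies, so only the sums $\gamma_{t_0+j}+\delta_j$ can be estimated. Researchers usually respond by restricting the time effects or by reporting only relative effects.

Botosaru and Liu (2025), henceforth BL, study this design with a lagged outcome and unit-level effects that obey
$$
\delta_{ij}=\rho_\delta\,\delta_{i,j-1}+\varepsilon_{ij},
$$
with an unrestricted initial effect. Their identification theorem omits time effects. So does the main specification in their application, where the Great Recession treats every U.S. county in 2008. The omission matters. Adding a multiple of $\rho_\delta^{\,j}$ to every unit's effect and subtracting it from $\gamma_{t_0+j}$ changes neither the data nor the autoregression.

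That argument requires all units to recover at the same speed. In this paper, we ask what happens when they do not. Replacing $\rho_\delta$ by a latent $\rho_i$, arbitrarily related to the fixed effect and to the initial treatment effect, enlarges the model, and one might expect identification to become harder. We find instead that common persistence is the only case in the larger model in which the average effect is not identified.

Our first result describes observational equivalence completely for AR($p$) effects with unknown shock distributions. The time effects can absorb exactly those paths that solve every unit's homogeneous recursion. If no characteristic root is common to all units, then the time effects, the average effects, and the distribution of the random coefficients are all identified. No untreated unit, variation in timing, observed dose, or external instrument is used. For $p=1$, three treated periods suffice and two do not.

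Our second result concerns estimation for $p=1$ with Gaussian shocks. We derive polynomial moment conditions that hold for every value of the random coefficients. Finitely many of them determine the average effects globally, and the resulting estimator is asymptotically normal. It recovers the mean effect from data from which all period means have been removed.

Our third result measures how much heterogeneity is needed. We obtain matching upper and lower bounds on the minimax risk, jointly in the sample size and the dispersion of persistence. Uniformly consistent estimation is possible exactly when that dispersion is large relative to $N^{-1/4}$.

**Related literature.** Existing approaches to universal treatment restrict either the time effects or the exposure. Botosaru, Giacomini, and Weidner (2026) forecast untreated outcomes from pre-treatment data. Unforecastable common shocks then have to be excluded, or measured through an untreated group or an auxiliary variable. De Chaisemartin, Ciccia, D'Haultfœuille, and Knau (2024) use observed doses, with doses near zero serving as controls. In macroeconomics the difficulty is called the missing intercept problem. Wolf (2023) addresses it with structural restrictions and aggregate evidence, and Ablay, Xu, and Wang (2026) discuss how time effects absorb the level response in micro panels. We leave the time effects arbitrary, keep $T$ fixed, and observe only outcomes. In exchange, we rely on BL's autoregressive form for the effects.

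Heterogeneous autoregressions in short panels are studied by Pesaran and Yang (2024), Lee (2025), Song, Lee, and Ng (2026), and Tang and Yu (2026), whose targets are the moments or the distribution of the coefficients. The closest treatment-effect paper is Tang (2026), who allows heterogeneous persistence in *untreated* outcomes under staggered adoption. He uses instruments for the initial condition and recovers each time effect from units still untreated at that date. To our knowledge, it has not been shown before that heterogeneous persistence can replace those units.

Several of our tools are standard. We remove the outcome equation using Anderson and Hsiao (1982) and the deconvolution arguments of Kotlarski (1967), Evdokimov and White (2012), and Arellano and Bonhomme (2012). The heteroskedasticity induced by random coefficients goes back to Hildreth and Houck (1968). Our moments are an instance of functional differencing (Bonhomme, 2012). They combine the Hankel determinant of Prony's method with Stein's (1981) identity and with polynomial corrections for measurement error (Stefanski, 1989). The $N^{-1/4}$ scale is familiar from mixture models (Chen, 1995).

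Section 2 presents the model and the identified set. Section 3 develops the estimator and its optimality. Section 4 discusses extensions and limits, and Section 5 concludes. All proofs are in Appendix A.

## 2 Model and identification

### 2.1 Importance of heterogeneous persistence

Suppose for a moment that $\xi_{ij}=\gamma_{t_0+j}+\delta_{ij}$ is observed and that $\delta_{ij}=\rho_i\delta_{i,j-1}+\varepsilon_{ij}$. Then
$$
\operatorname{Var}(\xi_{i2}\mid \xi_{i1}=x)=\sigma_\varepsilon^2+(x-\gamma_{t_0+1})^2\operatorname{Var}(\rho_i\mid \xi_{i1}=x). \tag{1}
$$
With common persistence, this function is flat. With heterogeneous persistence and a positive innovation density, it has a unique minimum, located at the time effect $\gamma_{t_0+1}$. The speed of adjustment is irrelevant only for units whose current effect is zero, so their next outcome is the most predictable.

This argument appears to rest on a thin set of units. Section 3 shows that a finite list of unconditional moments also reveals the time effects.

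### 2.2 Dynamic panel with heterogeneous persistence

We observe $Y_{it}$ for $i=1,\dots,N$ and $t=0,\dots,T$, where $T=t_0+J$ is fixed. The model is
$$
Y_{it}=\rho_YY_{i,t-1}+\alpha_i+\gamma_t+\sum_{j=0}^JD_{it}^j\delta_{ij}+U_{it},\qquad t\ge1, \tag{2}
$$
$$
\delta_{ij}=\sum_{l=1}^p\rho_{il}\,\delta_{i,j-l}+\varepsilon_{ij},\qquad j\ge p. \tag{3}
$$
The $\gamma_t$ are arbitrary constants, and we normalize $\mathbb E[\alpha_i]=0$. Write $\rho_i=(\rho_{i1},\dots,\rho_{ip})'$ and collect the random coefficients in
$$
\lambda_i=(\alpha_i,\delta_{i0},\dots,\delta_{i,p-1},\rho_i')'.
$$
The joint law $\pi$ of $(Y_{i0},\lambda_i)$ may be discrete or continuous, and no stationarity is imposed. BL's specification has a degenerate $\rho_i$.

The target is $\mu=(\mu_0,\dots,\mu_J)'$, where $\mu_j=\mathbb E[\delta_{ij}]$. The average total effect on the outcome at horizon $j$ is then $\sum_{k\le j}\rho_Y^{j-k}\mu_k$.

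### 2.3 Identification

**Assumption 2.1 (Model).**
(a) Units are i.i.d., $(Y_{i0},\lambda_i)$ has finite second moments, and each $\delta_{ij}$ is integrable.
(b) $\{U_{it}\}_t$ and $\{\varepsilon_{ij}\}_j$ are i.i.d. sequences with mean zero and finite variances $\sigma_U^2$ and $\sigma_\varepsilon^2$. These two sequences and $(Y_{i0},\lambda_i)$ are mutually independent.

**Assumption 2.2 (Distributions).**
(a) The characteristic functions of $U_{it}$ and $\varepsilon_{ij}$ have no real zeros.
(b) $\varepsilon_{ij}$ has a bounded, continuous, strictly positive density $f$.

**Assumption 2.3 (Rank condition).**
(a) $t_0\ge3$ and $\operatorname{Cov}(Y_{i1}-Y_{i0},Y_{i0})\ne0$.
(b) $J\ge3p$. If $p=1$, or if $f$ is Gaussian, $J\ge3p-1$ is enough.

Both shock distributions are unknown. Assumption 2.3(a) is the usual relevance condition for $\rho_Y$. Part (b) covers BL's empirical specification, which has $p=2$, $J=5$, and Gaussian shocks.

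A *structure* consists of $\rho_Y$, the time effects, $\pi$, and the two shock distributions. Let
$$
\chi_\rho(z)=z^p-\rho_1z^{p-1}-\dots-\rho_p .
$$
Let $\chi_*$ be the monic greatest common divisor of these polynomials as $\rho$ ranges over the support of $\rho_i$. Its degree $r$ counts, with multiplicity, the roots common to all units. Define
$$
\mathcal C=\Big\{c\in\mathbb R^{J+1}:\ c_k=\sum_{l=1}^p\rho_{il}c_{k-l}\ \text{ a.s., for }k=p,\dots,J\Big\}.
$$
For $c\in\mathcal C$, the *shift by $c$* replaces $\delta_{ij}$ by $\delta_{ij}+c_j$ and $\gamma_{t_0+j}$ by $\gamma_{t_0+j}-c_j$, and changes nothing else.

**Theorem 2.1 (Sharp identification).** *Under Assumptions 2.1–2.3:*

*(a) Two structures generate the same distribution of $Y_{i,0:T}$ if and only if one is a shift of the other by some $c\in\mathcal C$.*

*(b) The identified set for $\mu$ is $\mu+\mathcal C$. The space $\mathcal C$ consists of the solutions of the linear recursion with characteristic polynomial $\chi_*$, and has dimension $r$.*

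*In particular, $\mu$ is identified if and only if $r=0$, and then the whole structure is identified. For $p=1$, this condition is $\operatorname{Var}(\rho_i)>0$.*

Shifts clearly leave the data unchanged. The content of the theorem is that nothing else does, although a competing structure may choose a different innovation law and a different joint distribution of speeds and initial effects. At late horizons, the proof compares the two structures at the points where each attains its smallest conditional variance, as in (1). The initial effects need a separate argument, because their support may be far from zero.

BL's model with time effects has $r=p$, so the means of all $p$ initial effects are unrestricted. Intermediate cases also occur. If $p=2$, every unit has a unit root, and the other root varies, then all changes $\mu_j-\mu_0$ are identified but the level is not.

**Remark 2.1 (Two treated periods are not enough).** Let $p=J=1$ and $\delta_{i0}\ge1$. For any $c_0\ge0$ and any $c_1$, the effects $\delta_{ij}+c_j$ satisfy (3) with coefficient $(\rho_i\delta_{i0}+c_1)/(\delta_{i0}+c_0)$. Hence $J\ge2$ cannot be relaxed when $p=1$. We do not claim that the horizon in Assumption 2.3 is minimal for $p\ge2$.

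## 3 Estimation and asymptotics

### 3.1 Two-step estimation

We now take $p=1$. Like BL, we impose Gaussian shocks for estimation.

**Assumption 3.1 (Estimation).** $p=1$, $t_0\ge3$, $J\ge3$, and for a known $M\ge2$:
(a) $U_{it}$ and $\varepsilon_{ij}$ are Gaussian with variances in $[1/M,M]$;
(b) $|\rho_Y|$, $|Y_{i0}|$, $|\alpha_i|$, $|\delta_{i0}|$, and $|\rho_i|$ are at most $M$;
(c) $|\operatorname{Cov}(Y_{i1}-Y_{i0},Y_{i0})|\ge1/M$.

Without innovations, every effect path would be geometric, and $\delta_{ij}\delta_{i,j+2}-\delta_{i,j+1}^2$ would vanish whatever the value of $\rho_i$. This relation is not invariant to translation, which makes it informative about $\mu$. Stein's identity corrects it for the innovations.

Let $x_j=\delta_{ij}-\mu_j$. Let $\vartheta=(m_0,\dots,m_J,\omega)'$ be a candidate value for $\vartheta_0=(\mu',\sigma_\varepsilon^2)'$. For $0\le j\le J-2$ and a polynomial $g=g(x_j,x_{j+1})$, define
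$$
\begin{aligned}
\Psi_j(g;\vartheta)=\mathbb E\Big[&\big\{(x_j+m_j)(x_{j+2}+m_{j+2})-(x_{j+1}+m_{j+1})^2+\omega\big\}\,g\\
&+\omega\,(x_{j+1}+m_{j+1})\frac{\partial g}{\partial x_{j+1}}\Big].
\end{aligned} \tag{4}
$$
Let $\Psi(\vartheta)$ stack these moments over $j$ and over all monomials $g$ of degree at most $K$.

The moments of $x=(x_0,\dots,x_J)$ can be estimated without knowing $\mu$. Put $Z_{it}=Y_{it}-\rho_YY_{i,t-1}$, and let $X_{ij}$ be $Z_{i,t_0+j}-Z_{i1}$ minus its mean. Then $X_{ij}=x_j+U_{i,t_0+j}-U_{i1}$. For every polynomial $P$, it follows that
$$
\mathbb E[P(x)]=\mathbb E\big[(e^{-\sigma_U^2\mathcal D/2}P)(X_i)\big],\qquad
\mathcal D=\sum_j\partial_j^2+\Big(\sum_j\partial_j\Big)^2, \tag{5}
$$
where the exponential series has finitely many nonzero terms.

> **Algorithm 1 (Average effects without controls)**
>
> **Input:** the panel, the date $t_0$, the bound $M$, and a degree $K$.
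>
> **Step 1: Outcome equation.** Let $\dot Y_{it}$ be $Y_{it}$ minus its sample mean in period $t$. Compute
> $$\widehat\rho_Y=\frac{\sum_i\dot Y_{i0}(\dot Y_{i2}-\dot Y_{i1})}{\sum_i\dot Y_{i0}(\dot Y_{i1}-\dot Y_{i0})},$$
> truncated to $[-2M,2M]$ and set to zero if undefined. With $\widehat Z_{it}=\dot Y_{it}-\widehat\rho_Y\dot Y_{i,t-1}$, set
> $$\widehat\sigma_U^2=\frac1{2N}\sum_i(\widehat Z_{i2}-\widehat Z_{i1})^2,\qquad \widehat X_{ij}=\widehat Z_{i,t_0+j}-\widehat Z_{i1}.$$
>
> **Step 2: Average effects.** Form $\widehat\Psi(\vartheta)$ from (4) and the sample analog of (5). Minimize $\|\widehat\Psi(\vartheta)\|$ over $\Theta=[-2M^{J+1},2M^{J+1}]^{J+1}\times[0,2M]$.
>
> **Output:** a minimizer $\widehat\vartheta=(\widehat\mu',\widehat\sigma_\varepsilon^2)'$.

The output is numerically invariant to the time effects.

### 3.2 Asymptotics for the moment estimator

The strength of identification is governed by
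$$
\tau^2=\min_{a\in\mathbb R}\mathbb E\big[\delta_{i0}^2(\rho_i-a)^2\big],
$$
the dispersion of persistence weighted by the squared initial effect. If $\delta_{i0}$ has no atom at zero, then $\tau>0$ is exactly the identification condition of Theorem 2.1.

**Theorem 3.1 (Moment estimator).** *There are $K_0$ and $C$, depending only on $(M,T)$, such that the following holds for every $K\ge K_0$. Under Assumptions 2.1 and 3.1 with $\tau>0$, we have $\Psi(\vartheta_0)=0$ and*
$$
\tau^2\|m-\mu\|+|\omega-\sigma_\varepsilon^2|\le C\,\|\Psi(\vartheta)\|\qquad\text{for all }\vartheta\in\Theta. \tag{6}
$$
*Moreover,*
$$
\sqrt N(\widehat\vartheta-\vartheta_0)\xrightarrow{d}\mathcal N\big(0,\ (H'H)^{-1}H'\Omega H(H'H)^{-1}\big),
$$
*where $H=\partial\Psi(\vartheta_0)/\partial\vartheta'$ and $\Omega$ is the asymptotic variance of $\sqrt N\,\widehat\Psi(\vartheta_0)$.*

Inequality (6) delivers both global identification by the moments and the rank condition on $H$, so neither has to be assumed. The main idea is that one particular cubic instrument turns (4) into a sum of squares when $\omega=\sigma_\varepsilon^2$. If $\sigma_\varepsilon^2$ is known and imposed, the proof therefore works with $K_0=3$. The higher degrees serve only to handle the unknown innovation variance, and we do not give a numerical value of $K_0$ for that case.

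### 3.3 Rate optimality

Let $\mathcal P(\underline\tau)$ be the set of structures satisfying Assumptions 2.1 and 3.1 with $\tau\ge\underline\tau$.

**Theorem 3.2 (Minimax rate).** *Fix $K\ge K_0$. There is a constant $C$, depending only on $(M,T,K)$, such that for all $N\ge2$, $0<\underline\tau\le1/2$, and $0\le j\le J$,*
$$
\frac1C\min\Big\{1,\frac1{N\underline\tau^4}\Big\}
\le\inf_{\check\mu_j}\sup_{\mathcal P(\underline\tau)}\mathbb E(\check\mu_j-\mu_j)^2
\le\sup_{\mathcal P(\underline\tau)}\mathbb E\|\widehat\mu-\mu\|^2
\le C\min\Big\{1,\frac1{N\underline\tau^4}\Big\},
$$
*where the infimum is over all estimators.*

Uniformly consistent estimation is thus possible if and only if $N^{1/4}\underline\tau\to\infty$. Algorithm 1 does not use $\underline\tau$, so it adapts to the strength of identification. The lower bound continues to hold when $\rho_Y$, both shock distributions, and the distribution of $\rho_i$ are known. Ignorance of these objects costs only a constant factor.

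## 4 Extensions and limits

**Common shocks to the effects.** One might suspect that identification comes from the absence of an intercept in (3), which pulls the effects toward zero. The next result shows that it does not.

**Theorem 4.1 (Unrestricted common drift).** *Let $p=1$ and maintain Assumptions 2.1–2.3, except that the independent innovations $\varepsilon_{i1},\dots,\varepsilon_{iJ}$ may have different distributions with arbitrary unknown means. If $\operatorname{Var}(\rho_i)>0$, then $\mu_0,\dots,\mu_{J-1}$ are identified and $\mu_J$ is not.*

Both equations may therefore contain an unrestricted aggregate term. They can be told apart because an aggregate shock to the effects subsequently decays at unit-specific speeds, while a time effect does not. In the last period there is no later observation to reveal the difference.

**Unit-level effects.** Let $U_{it}$ be Gaussian, and let $p_Z$ be the density of $Z_{i,1:T}-\mathbb E[Z_{i,1:T}]$ given $Y_{i0}$. Tweedie's formula, applied to this vector, gives
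$$
\mathbb E[\delta_{ij}\mid Y_{i,0:T}]=\mu_j+X_{ij}+\sigma_U^2(\partial_{t_0+j}-\partial_1)\log p_Z .
$$
The last two terms depend only on demeaned data. Thus $\mu_j$ is precisely what empirical Bayes trajectories of BL's kind lack once time effects are included.

**Limits.** The substantive restriction is that aggregate shocks unrelated to the event load equally on all units, as in (2). A simultaneous event that enters through (3) is counted as part of the treatment. Also, if (3) includes an unrestricted unit-specific intercept, any constant shift of the effects can be absorbed by it, and their level is again unidentified.

## 5 Conclusion

BL introduce the autoregression for treatment effects to reduce dimension. Once its coefficients vary across units, it can also replace a control group. The data then determine the average effect path up to the dynamic modes that all units share, and in the Gaussian AR(1) model the minimax precision is governed by $N\tau^4$. We have not studied finite-sample performance or estimation for $p\ge2$.

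## References

Ablay, M., M. Xu, and E. Wang (2026): "When Does $N$ Buy Precision? Heterogeneous Responses to Aggregate Shocks in Micro Panels," arXiv:2611.00677.

Anderson, T. W., and C. Hsiao (1982): "Formulation and Estimation of Dynamic Models Using Panel Data," *Journal of Econometrics*, 18, 47–82.

Arellano, M., and S. Bonhomme (2012): "Identifying Distributional Characteristics in Random Coefficients Panel Data Models," *Review of Economic Studies*, 79, 987–1020.

Bonhomme, S. (2012): "Functional Differencing," *Econometrica*, 80, 1337–1385.

Botosaru, I., R. Giacomini, and M. Weidner (2026): "Forecasted Treatment Effects with Short Panels," arXiv:2309.05639.

Botosaru, I., and L. Liu (2025): "Time-Varying Heterogeneous Treatment Effects in Event Studies," arXiv:2509.13698.

Chen, J. (1995): "Optimal Rate of Convergence for Finite Mixture Models," *Annals of Statistics*, 23, 221–233.

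de Chaisemartin, C., D. Ciccia, X. D'Haultfœuille, and F. Knau (2024): "Difference-in-Differences Estimators When No Unit Remains Untreated," arXiv:2405.04465.

Evdokimov, K., and H. White (2012): "Some Extensions of a Lemma of Kotlarski," *Econometric Theory*, 28, 925–932.

Hildreth, C., and J. P. Houck (1968): "Some Estimators for a Linear Model with Random Coefficients," *Journal of the American Statistical Association*, 63, 584–595.

Kotlarski, I. (1967): "On Characterizing the Gamma and the Normal Distribution," *Pacific Journal of Mathematics*, 20, 69–76.

Lee, W. (2025): "Identification and Estimation of Dynamic Random Coefficient Models," arXiv:2505.01600.

Pesaran, M. H., and L. Yang (2024): "Heterogeneous Autoregressions in Short $T$ Panel Data Models," arXiv:2306.05299.

Song, M., S. Lee, and S. Ng (2026): "Empirical Bayes Estimation in Heterogeneous Coefficient Panel Models," arXiv:2601.07059.

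Stefanski, L. A. (1989): "Unbiased Estimation of a Nonlinear Function of a Normal Mean with Application to Measurement Error Models," *Communications in Statistics: Theory and Methods*, 18, 4335–4358.

Stein, C. M. (1981): "Estimation of the Mean of a Multivariate Normal Distribution," *Annals of Statistics*, 9, 1135–1151.

Tang, X. (2026): "Heterogeneous Dynamics and Treatment Effects in Staggered Designs without Parallel Trends," arXiv:2612.49313.

Tang, X., and P. Yu (2026): "Estimation of Random-Coefficient Dynamic Panel Data Models with a Fixed $T$," arXiv:2608.23988.

Wolf, C. K. (2023): "The Missing Intercept: A Demand Equivalence Approach," *American Economic Review*, 113, 2232–2269.

## Appendix A: Proofs

We drop the unit index and write $\mathrm i=\sqrt{-1}$.

### A.1 Identification

**Proof of Theorem 2.1.** For a sequence $d$, write $L_\rho d_k=d_k-\sum_{l=1}^p\rho_ld_{k-l}$. A shift by $c\in\mathcal C$ preserves (2), (3), and the assumptions. For the converse, suppose that a second structure, marked by tildes, generates the same distribution of outcomes. Put $c_j=\gamma_{t_0+j}-\tilde\gamma_{t_0+j}$.

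**Step 1: The outcome equation.** Periods 1 and 2 are untreated, so
$$
\operatorname{Cov}(Y_2-Y_1,Y_0)=\rho_Y\operatorname{Cov}(Y_1-Y_0,Y_0).
$$
This identifies $\rho_Y$, hence $Z_t=Y_t-\rho_YY_{t-1}$, and $\gamma_t=\mathbb E[Z_t]$ for $t<t_0$. Let $V_t=Z_t-\gamma_t=\alpha+U_t$ for $t=1,2$. Since $\mathbb E[\alpha]=0$, the characteristic function $\varphi_U$ satisfies
$$
\frac{\varphi_U'(u)}{\varphi_U(u)}=\mathrm i\,\frac{\mathbb E[V_1e^{\mathrm iu(V_1-V_2)}]}{\mathbb E[e^{\mathrm iu(V_1-V_2)}]},\qquad\varphi_U(0)=1,
$$
and is identified. Deconvolving the independent errors from $(Y_0,V_1,Z_{t_0},\dots,Z_T)$ identifies the joint law of $Y_0$, $\alpha$, and $(\gamma_{t_0+j}+\delta_j)_{j\le J}$. Therefore
$$
(Y_0,\alpha,\delta)\overset d=(\tilde Y_0,\tilde\alpha,\tilde\delta-c). \tag{A.1}
$$

**Step 2: Late horizons.** Fix $2p\le k\le J$. Let $S=(\delta_{k-1},\dots,\delta_{k-p})'$ and $\bar c=(c_{k-1},\dots,c_{k-p})'$. Given $\lambda$ and $\delta_0,\dots,\delta_{k-p-1}$, the density of $S$ is a product of $p$ values of $f$. Its density given $\rho$ is therefore bounded by $\|f\|_\infty^p$, continuous, and positive.

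By Bayes' rule, the law $\Pi_s$ of $\rho$ given $S=s$ is defined for every $s$. It is weakly continuous in $s$, has finite second moments, and has the same null sets as the law of $\rho$. The same holds for $\tilde\Pi_s$. By (A.1),
$$
\big[\rho's+\varepsilon,\ \ \rho\sim\Pi_s\big]\overset d=\big[\rho'(s+\bar c)-c_k+\tilde\varepsilon,\ \ \rho\sim\tilde\Pi_{s+\bar c}\big], \tag{A.2}
$$
with each innovation independent of $\rho$. This holds for almost every $s$, and thus for every $s$ by continuity. Taking variances at $s=0$ and at $s=-\bar c$ gives
$$
\sigma_\varepsilon^2=\tilde\sigma_\varepsilon^2+\operatorname{Var}_{\tilde\Pi_{\bar c}}(\rho'\bar c),\qquad
\tilde\sigma_\varepsilon^2=\sigma_\varepsilon^2+\operatorname{Var}_{\Pi_{-\bar c}}(\rho'\bar c).
$$
Adding these equations shows that $\rho'\bar c$ is almost surely constant under each structure. Taking means at the same two points shows that both constants equal $c_k$. Hence, under both structures,
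$$
L_\rho c_k=0\quad\text{a.s., for }2p\le k\le J.
$$
Equation (A.2) at $s=0$ now gives $\tilde f=f$.

**Step 3: Early horizons and $\pi$.** Let $w=(Y_0,\alpha,\delta_0,\dots,\delta_{p-1})$, so that $\pi$ is the law of $(w,\rho)$. Let $\pi^*$ be the corresponding law in the second structure after $(c_0,\dots,c_{p-1})$ is subtracted from the initial effects. For $d=(d_p,\dots,d_m)$, define a signed measure on $(w,\rho)$ by
$$
\Delta_m(d)=\prod_{k=p}^mf(L_\rho d_k)\;\pi-\prod_{k=p}^mf(L_\rho d_k+L_\rho c_k)\;\pi^*,
$$
where $d_0,\dots,d_{p-1}$ are read from $w$. By Step 2,
$$
\Delta_m(d)=\prod_{k=2p}^mf(L_\rho d_k)\;\Delta_{2p-1}(d),\qquad m\ge2p-1, \tag{A.3}
$$
and the product is strictly positive.

Let $2p\le n\le J$. By (A.1), $\int e^{\mathrm i\beta'w}\,\mathrm d\Delta_n(d)=0$ for every $\beta$ and almost every $d$, hence for every $d$ by continuity. Multiply by $e^{\mathrm iud_n}$, integrate over $d_n$, and divide by the characteristic function of $\varepsilon$. With $s=(d_{n-1},\dots,d_{n-p})'$, we obtain
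$$
\int e^{\mathrm i\beta'w+\mathrm iu\rho's}\,\mathrm d\Delta_{n-1}(d)=0\qquad\text{for all }\beta,u,d. \tag{A.4}
$$
We claim that $\Delta_{2p-1}(d)=0$ for almost every $d$. There are three cases.

*(i) $J\ge3p$.* Take $n=3p$ and fix $d_p,\dots,d_{2p-1}$. For $v\in\mathbb R^p$, set $s=v/u$ and let $u\to\infty$. By dominated convergence, the measure $\Delta_{3p-1}(d_p,\dots,d_{2p-1},0,\dots,0)$ has Fourier transform zero at $(\beta,v)$. Since $(\beta,v)$ is arbitrary, this measure vanishes, and (A.3) gives the claim.

*(ii) $p=1$.* Take $n=2$. For $d_1\ne0$, the frequency $ud_1$ ranges over $\mathbb R$, so $\Delta_1(d_1)=0$.

*(iii) $f$ Gaussian and $p\ge2$.* Take $n=3p-1$, so that $d_{2p-1}$ is the last coordinate of $s$. The limit in (i) shows that $\Delta_{2p-1}(d)=0$ whenever $d_{2p-1}=0$. Hence $\Delta_{2p-1}(d)/d_{2p-1}$ is a difference quotient, with uniformly bounded density relative to $\pi+\pi^*$.

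Divide (A.4) by $d_{2p-1}=v_p/u$, use (A.3), and take the same limit. Because frequencies with $v_p\ne0$ are dense, $\partial\Delta_{2p-1}/\partial d_{2p-1}$ also vanishes at $d_{2p-1}=0$. Since $f'(x)=-xf(x)/\sigma_\varepsilon^2$, these two facts imply $L_\rho c_{2p-1}=0$, $\pi^*$-almost surely. Then $\Delta_{2p-1}=f(L_\rho d_{2p-1})\Delta_{2p-2}$, which vanishes for all $d_{2p-1}$ because it vanishes at zero.

The claim says that $(w,\rho,\delta_p,\dots,\delta_{2p-1})$ has the same law in the first structure as in the second after subtraction of $c$. In particular, $\pi=\pi^*$. For $p\le k<2p$, the mean of $L_\rho\delta_k$ given $(w,\rho)$ is zero in the former and $-L_\rho c_k$ in the latter. Thus $c\in\mathcal C$, which proves (a).

**Step 4: The space $\mathcal C$.** By (a), the identified set is $\mu+\mathcal C$. Let $\mathbb R_n[z]$ denote the polynomials of degree at most $n$, and view $c$ as the linear functional on $\mathbb R_J[z]$ that sends $z^k$ to $c_k$. Then $\mathcal C$ is the annihilator of
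$$
\mathcal V=\sum_{\rho}\chi_\rho\,\mathbb R_{J-p}[z],
$$
where the sum is over the support of $\rho$. Clearly $\mathcal V\subseteq\chi_*\mathbb R_{J-r}[z]$.

For the reverse inclusion, choose finitely many quotients $\psi_l=\chi_{\rho^{(l)}}/\chi_*$, $l\ge0$, with greatest common divisor one. Each has degree $p-r$. By Bézout's identity, any $P\in\mathbb R_{J-r}[z]$ can be written as $\sum_lP_l\psi_l$. Reducing $P_l$ modulo $\psi_0$ for $l\ge1$, we may assume $\deg P_l<p-r\le J-p$. Then $\deg(P_0\psi_0)\le J-r$, so $\deg P_0\le J-p$ as well. Hence $\mathcal V=\chi_*\mathbb R_{J-r}[z]$, which has codimension $r$. This proves (b). ∎

**Proof of Theorem 4.1.** Step 1 is unchanged. The variance comparison in Step 2 uses neither zero means nor identical distributions across horizons. It shows that $\rho c_{k-1}$ is almost surely constant for $2\le k\le J$, so $c_1=\dots=c_{J-1}=0$.

Equation (A.2) with $k=2$ and $s=0$ gives $\varepsilon_2\overset d=\tilde\varepsilon_2-c_2$. After subtraction of $c$, the two structures therefore share the transition density from $\delta_1$ to $\delta_2$ given $\rho$. This is all that Step 3(ii) needs, with each structure's own density for $\varepsilon_1$ used in $\Delta_1$. So they share the law of $(\delta_0,\rho,\delta_1)$.

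The mean of $\delta_1-\rho\delta_0$ given $\rho$ is then both $\mathbb E[\varepsilon_1]$ and $\mathbb E[\tilde\varepsilon_1]+\rho c_0$, which forces $c_0=0$. Finally, $\mathbb E[\varepsilon_J]$ and $\gamma_T$ enter the data only through their sum. ∎

### A.2 Moment estimator

**Proof of Theorem 3.1.** Write
$$
\sigma^2=\sigma_\varepsilon^2,\quad c=m-\mu,\quad e=\omega-\sigma^2,\quad \eta=\|\Psi(\vartheta)\|,\quad \zeta=\rho-\mathbb E[\rho],\quad v=\mathbb E[\zeta^2].
$$
Then $0<\tau^2\le M^2v$ and $v\le M^2$. Since $|\mu_j|\le M^{J+1}$, the point $\vartheta_0$ is interior to $\Theta$, and $c$ is bounded. The letter $C$ denotes constants that depend only on $(M,T)$ and may change between occurrences.

**Step 1: An exact formula.** Fix $j$ and set $d=\delta_j$, $y=\rho d$, and $\varepsilon=\varepsilon_{j+1}$. Define
$$
\ell=c_j\rho-c_{j+1},\qquad q=c_j\rho^2-2c_{j+1}\rho+c_{j+2},\qquad b=c_jc_{j+2}-c_{j+1}^2+e,\qquad A=dq+b.
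$$
To an instrument $g$, associate the polynomial
$$
G(d,y)=\mathbb E_\varepsilon\big[g(d-\mu_j,\,y+\varepsilon-\mu_{j+1})\big].
$$
On polynomials of any fixed maximal degree, $g\mapsto G$ is a linear bijection whose inverse is bounded uniformly over the structures considered. Write $\Lambda(G)=\Psi_j(g;\vartheta)$.

After $\varepsilon_{j+2}$ is integrated out, the expression in braces in (4) equals
$$
A+(\ell-y-c_{j+1})\varepsilon-(\varepsilon^2-\sigma^2).
$$
Let $\partial g$ be the derivative of $g$ in its second argument. Gaussian integration by parts gives
$$
\mathbb E_\varepsilon[\varepsilon g]=\sigma^2G_y,\quad
\mathbb E_\varepsilon[(\varepsilon^2-\sigma^2)g]=\sigma^4G_{yy},\quad
\mathbb E_\varepsilon[\partial g]=G_y,\quad
\mathbb E_\varepsilon[\varepsilon\,\partial g]=\sigma^2G_{yy}.
$$
Substituting into (4),
$$
\Lambda(G)=\mathbb E\big[AG+\sigma^2\ell\,G_y\big]+e\,\mathbb E\big[(y+c_{j+1})G_y+\sigma^2G_{yy}\big]. \tag{A.5}
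$$
In particular, $\Psi(\vartheta_0)=0$.

**Step 2: Two instruments.** For a nonnegative polynomial $\kappa=\kappa(d)$, let
$$
G_1=\kappa\,\big(c_jdy^2-2c_{j+1}d^2y+c_{j+2}d^3+bd^2\big),\qquad
G_2=\tfrac12\kappa\,\big(y-\mathbb E[\rho]\,d\big)^2 .
$$
At $y=\rho d$, we have $G_1=\kappa d^2A$, $G_{1,y}=2\kappa d^2\ell$, and $G_{1,yy}=2c_j\kappa d$. Define $Q\ge0$ by
$$
Q^2=\mathbb E\big[\kappa d^2(A^2+2\sigma^2\ell^2)\big].
$$
Then (A.5) yields
$$
\Lambda(G_1)=Q^2+2e\,\mathbb E\big[\kappa d^2\ell(y+c_{j+1})\big]+2e\sigma^2c_j\,\mathbb E[\kappa d], \tag{A.6}
$$
$$
\Lambda(G_2)=\mathbb E\big[\kappa(\tfrac12d^2\zeta^2A+\sigma^2d\zeta\ell)\big]+e\,\mathbb E\big[\kappa\{\sigma^2+d\zeta(y+c_{j+1})\}\big]. \tag{A.7}
$$

**Step 3: Choice of the weight.** Let $1\le j\le J-2$. Given $\lambda$, the variable $d$ is Gaussian, with bounded mean and with variance in $[1/M,C]$. Its conditional density is thus at most $C\exp(-|x|)$ everywhere and at least $1/C$ on $[-1,1]$.

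For $h\in(0,1)$, consider the uniform densities on $[h/2,h]$ and $[-h,-h/2]$. Taken as $\kappa_+$ and $\kappa_-$, they satisfy
$$
\frac1C\le\mathbb E[\kappa_\pm\mid\lambda]\le C,\qquad
\mathbb E[(d^2+d^4)\kappa_\pm\mid\lambda]\le Ch^2,\qquad
\pm\mathbb E[d\kappa_\pm\mid\lambda]\ge\frac hC, \tag{A.8}
$$
with $C$ independent of $h$.

Polynomials are dense in $L^2\big((1+x^4)\exp(-|x|)\,\mathrm dx\big)$, because this measure has an exponential moment. Approximate the square roots of the two uniform densities in this space and square the approximants. By Cauchy–Schwarz, the squares converge in the corresponding $L^1$ norm. The upper bound on the conditional density makes the resulting errors in (A.8) small uniformly in $\lambda$ and in the structure. We obtain nonnegative polynomials $\kappa_\pm$, depending only on $(h,M,T)$, that satisfy (A.8) with $C$ doubled.

Let $\kappa$ be the convex combination of $\kappa_+$ and $\kappa_-$ for which $\mathbb E[\kappa d]=0$. It inherits the first two bounds in (A.8).

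**Step 4: Horizons $1,\dots,J$.** By Cauchy–Schwarz and (A.8), the first term of (A.7) is bounded in absolute value by
$$
CQ\big\{\mathbb E[\kappa d^2\zeta^4]^{1/2}+\mathbb E[\kappa\zeta^2]^{1/2}\big\}\le CQ\sqrt v .
$$
Since $|d\zeta(y+c_{j+1})|\le C(|d|+d^2)$, the coefficient of $e$ in (A.7) is at least $1/C-Ch$. For all sufficiently small $h$, therefore,
$$
|e|\le C\big(|\Lambda(G_2)|+Q\sqrt v\big). \tag{A.9}
$$
In (A.6), the last term is zero and the middle term is at most $Ch|e|Q$ in absolute value. Hence
$$
Q^2\le|\Lambda(G_1)|+ChQ\big(|\Lambda(G_2)|+Q\sqrt v\big).
$$
The constants so far do not depend on $h$. Fix $h=h(M,T)$ small enough to absorb the term in $Q^2$, and set $K_0=3+\max\deg\kappa_\pm$. From here on, constants may depend on this $h$.

Let $R=|c_j|+|c_{j+1}|+|c_{j+2}|+|b|$. The coefficients of $G_1$ are bounded by $CR$ and those of $G_2$ by $C$. Thus $|\Lambda(G_1)|\le C\eta R$ and $|\Lambda(G_2)|\le C\eta$, and
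$$
Q^2\le C\eta(R+Q). \tag{A.10}
$$

Next, $q$ and $\ell$ are functions of $\lambda$, and each integral $\int_{-1}^1\kappa_\pm(x)x^2(xq+b)^2\,\mathrm dx$ is a positive definite form in $(q,b)$. The lower bound on the conditional density of $d$ gives
$$
\mathbb E[q^2]+b^2+\mathbb E[\ell^2]\le CQ^2 .
$$
We also have $\mathbb E[\ell^2]\ge c_j^2v$, together with the identities $c_{j+1}=c_j\rho-\ell$ and $c_{j+2}=q-c_j\rho^2+2c_{j+1}\rho$. It follows that $R\le CQ/\sqrt v$. Then (A.10) gives $Q\le C\eta/\sqrt v$. Using (A.9) and letting $j$ run from $1$ to $J-2$, we conclude that
$$
|e|\le C\eta,\qquad\max_{1\le k\le J}|c_k|\le\frac{C\eta}{v}\le\frac{C\eta}{\tau^2}. \tag{A.11}
$$

**Step 5: The initial effect.** Take $j=0$ and $\kappa=1$ in (A.6). By (A.11) and the boundedness of $c$, we have $R\le|c_0|+C\eta/\tau^2$. The two terms involving $e$ are at most $C|e|R\le C\eta R$ in absolute value. Also,
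$$
Q^2\ge2\sigma^2\,\mathbb E[\delta_0^2(c_0\rho-c_1)^2]\ge2\sigma^2\tau^2c_0^2 .
$$
Therefore $\tau^2c_0^2\le C\eta(|c_0|+\eta/\tau^2)$, which implies $|c_0|\le C\eta/\tau^2$. This completes the proof of (6).

**Step 6: Sampling error.** Constants may now also depend on $K$. The vector $Y_{0:T}-\mathbb E[Y_{0:T}]$ does not involve the time effects, and its moments of each order are uniformly bounded under Assumption 3.1. By the Marcinkiewicz–Zygmund inequality, each of its sample moments has error $O(N^{-1/2})$ in every $L^k$, uniformly over structures.

The same holds for $\widehat\rho_Y$. If its sample denominator, divided by $N$, is within $1/(2M)$ of the population value, the ratio is Lipschitz in the sampling errors. Otherwise, truncation bounds $|\widehat\rho_Y-\rho_Y|$ by $3M$, which is at most $6M^2$ times the error in the denominator.

Each coefficient of the polynomial map $\vartheta\mapsto\widehat\Psi(\vartheta)$ is a fixed polynomial in $\widehat\rho_Y$ and finitely many of these sample moments. By (5), evaluating it at the population values gives the corresponding coefficient of $\Psi$. Hölder's inequality yields
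$$
\mathbb E[B_N^2]\le C/N,\qquad B_N=\sup_\Theta\|\widehat\Psi-\Psi\| .
$$
Because $\widehat\vartheta$ minimizes $\|\widehat\Psi\|$ and $\Psi(\vartheta_0)=0$, we have $\|\Psi(\widehat\vartheta)\|\le2B_N$. By (6),
$$
\tau^4\,\mathbb E\|\widehat\mu-\mu\|^2+\mathbb E(\widehat\sigma_\varepsilon^2-\sigma_\varepsilon^2)^2\le C/N. \tag{A.12}
$$

Finally, fix a structure. By (A.12), $\widehat\vartheta$ is root-$N$ consistent, and hence interior with probability tending to one. Letting $\vartheta\to\vartheta_0$ in (6) shows that $H$ has full column rank. The delta method gives $\sqrt N\,\widehat\Psi(\vartheta_0)\xrightarrow{d}\mathcal N(0,\Omega)$, and the derivatives of $\widehat\Psi$ converge uniformly on $\Theta$. Expanding the first-order condition,
$$
\sqrt N(\widehat\vartheta-\vartheta_0)=-(H'H)^{-1}H'\sqrt N\,\widehat\Psi(\vartheta_0)+o_p(1).\qquad∎
$$

### A.3 Rate optimality

**Proof of Theorem 3.2.** The upper bound follows from (A.12) and the boundedness of $\Theta$.

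For the lower bound, take $\rho_Y=0$, $\alpha=0$, and standard normal shocks. Let $Y_0=\pm1$ and $\rho=\frac12\pm\underline\tau$, with independent fair signs. For $a\in[0,1]$, set
$$
\delta_0=1+a,\qquad\gamma_{t_0+k}=-a2^{-k}\quad(0\le k\le J),
$$
and set the earlier time effects to zero. These structures have $\tau=(1+a)\underline\tau$ and belong to $\mathcal P(\underline\tau)$. By Jensen's inequality, their average effects satisfy
$$
\mu_j(a)-\mu_j(0)=a\,\mathbb E[\rho^j]\ge a2^{-j}.
$$

Let $\xi_k=\gamma_{t_0+k}+\delta_k$, so that $\xi_0=1$ for every $a$. A unit's data are a fixed function of $(\xi_1,\dots,\xi_J)$ and of independent variables whose law does not depend on $a$. For $1\le k\le J$, put
$$
w_k=\xi_k-\tfrac12\xi_{k-1},\qquad z_k=\xi_{k-1}+a2^{1-k}.
$$
Then $w_k=\pm\underline\tau z_k+\varepsilon_k$, with the same sign for all $k$. With $\phi$ the standard normal density, the density of $(\xi_1,\dots,\xi_J)$ is
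$$
p_a(\xi)=\Big\{\prod_{k=1}^J\phi(w_k)\Big\}\exp\big(-\underline\tau^2\|z\|^2/2\big)\cosh(\underline\tau\,w'z).
$$
For fixed $\xi$, only $z$ depends on $a$, and $\|\partial z/\partial a\|\le2$. Since $|\tanh x|\le|x|$,
$$
|\partial_a\log p_a|\le2\underline\tau^2\|z\|\,(1+\|w\|^2).
$$
All moments of $w$ and $z$ are bounded uniformly in $a$ and $\underline\tau$, so the Fisher information satisfies $I(a)\le C\underline\tau^4$. Consequently,
$$
\|\sqrt{p_a}-\sqrt{p_0}\|_{L^2}\le\frac12\int_0^a\sqrt{I(s)}\,\mathrm ds\le Ca\underline\tau^2 .
$$
The total variation distance between the laws of the two samples of size $N$ is therefore at most $C\sqrt N\,a\underline\tau^2$. Choose
$$
a=\min\big\{1,\ (2C\sqrt N\,\underline\tau^2)^{-1}\big\},
$$
so that this distance is at most $1/2$. By Le Cam's two-point inequality, every estimator of $\mu_j$ has mean squared error at least $a^24^{-j}/16$ under one of the two structures. ∎
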